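# Exactly Gaussian Trade-Offs on Non-Euclidean State Spaces

Claude

*Autonomous unpublished manuscript*

***Abstract*—A monitoring record has visibility at most μ when no test separates two states at distance $d$ better than the best test separates two unit-variance normal laws whose means differ by $\mu d$. This bound is the detection ceiling. We call a record exact if it meets the ceiling for every pair of states and every false-alarm budget, and we ask which metric spaces have one. Added Gaussian noise is exact only on subsets of Hilbert space. We show that every $n$-point metric space whose triangle inequalities hold with slack at least $s$ has an exact record when $n\le e^{\mu^2s^2/8}/150$, whatever its diameter or Euclidean distortion. The condition is optimal up to its constant: when $n\ge 8e^{\mu^2s^2/8}+1$, some space with that slack has none. The critical value of $\mu s$ is therefore $\sqrt{8\ln n}+O(1/\sqrt{\ln n})$. Without slack the problem is rigid. A geodesic space has an exact record only if it is a convex subset of a Hilbert space, and the record is then equivalent to Gaussian noise. On histograms with the $\ell_1$ distance, three states can meet the ceiling pairwise only if one lies between the other two.**

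***Index Terms*—Gaussian differential privacy, group privacy, detection ceiling, comparison of experiments, metric embedding, marginal problem.**

## I. Introduction

A privacy guarantee limits what a defender can detect. Mohammadi Ruzbahani [1] makes this quantitative on an arbitrary metric space of telemetry states. A record of visibility μ misses an attack at distance κ with probability at least $\Phi(\Phi^{-1}(1-\alpha)-\kappa\mu)$ at false-alarm budget α. Gaussian noise on a matched statistic attains this ceiling along one attack pattern, and no other even log-concave noise does so at every distance [1, Props. 1 and 4].

The definition of visibility is one inequality for each pair of states. Can all of them be equalities? On a subset of Euclidean space they can, by adding Gaussian noise to the state. One might expect this to be the only case, since every pair must then have a Gaussian log-likelihood ratio.

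We show that it is not. The problem is to find a joint law for $n$ log-likelihoods with $\binom n2$ prescribed differences. We assemble that law from one block for each state and one block for each pair. Every block also disturbs pairs that it was not built for. Plane geometry bounds these disturbances, and a contraction removes them exactly.

Our results are these.

- Every $n$-point space with triangle slack at least $s$ has an exact record of visibility μ if $n\le e^{\mu^2s^2/8}/150$. This fails for some space if $n\ge 8e^{\mu^2s^2/8}+1$ (Theorem 1).
- After a constant of about $\sqrt{8\ln n}$ is added to its distances, every $n$-point metric is the matrix of pairwise Gaussian privacy parameters of one mechanism. The constant is optimal up to $O(1/\sqrt{\ln n})$ (Corollary 1).
- In the worst case, large distances do not make up for small slack (Proposition 1).
- If a pair meets the ceiling, the law of the record at every state between them is determined. This excludes non-collinear triples of histograms (Corollary 2) and leaves only Gaussian noise on geodesic spaces (Theorem 2).

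## II. Related work

Dong, Roth and Su introduced Gaussian differential privacy (GDP) and showed that its group-privacy bound cannot be improved in general [2]. Their notion of tightness concerns one chain of datasets. Awan and Dong study noise on the line that is tight at every shift, and multivariate noise that is tight for a worst-case shift [3]. Visibility is a Gaussian form of metric privacy [4]. GDP mechanisms on Riemannian manifolds [5], [6] are built to satisfy the privacy inequality, without requiring equality for all pairs.

In statistical terms, an exact record is an experiment whose binary subexperiments are all Gaussian shifts. Gaussian shift experiments are indexed by subsets of Hilbert space [7], and pairwise equivalence of experiments is known to be weaker than equivalence [8]. Pandey, Maleki and Kulkarni have recently applied this theory to privacy [9]. It is also known that finitely many Gaussian projections do not force a law to be Gaussian [10]. Those examples have the projections of some Gaussian law, whereas our prescribed laws need not come from any Gaussian experiment. We know of no earlier exact record on a non-Euclidean space.

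Several tools are borrowed. The lower bound in Theorem 1 and Proposition 2 use Schoenberg's positive-definiteness method [11]. Our blocks treat an output as an extra point of the metric space, in the manner of Katětov [12], with distances given by McShane's extension formula [13]. Corollary 1 is an analogue of the additive constant problem of multidimensional scaling [14]. The last step of Theorem 2 is a Cramér-Wold argument of a kind that is standard for Gaussian experiments [7].

## III. Model

Let $(\mathcal X,d)$ be a metric space of states. A mechanism assigns to each state $x$ the law $P_x$ of the record. Write Φ and φ for the standard normal distribution function and density. The trade-off function $T(P,Q)(\alpha)$ is the least miss probability under $Q$ of a test whose false-alarm probability under $P$ is at most α. For $N(0,1)$ against $N(D,1)$ it equals $G_D(\alpha)=\Phi(\Phi^{-1}(1-\alpha)-D)$.

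Fix $\mu>0$ and put $D_{xy}=\mu\,d(x,y)$. As in [1], a mechanism has *visibility at most μ* if $T(P_x,P_y)\ge G_{D_{xy}}$ for all $x,y$.

**Definition 1** (Exact record)**.** A pair $(x,y)$ is *tight* if $T(P_x,P_y)=G_{D_{xy}}$. A mechanism is an *exact record of visibility μ* if every pair is tight.

The Gaussian mechanism releases $\mu q(x)+Z$, where $q$ takes values in a Hilbert space and $Z$ is standard Gaussian (an isonormal process in infinite dimension). Its trade-off functions are $G_{\mu\|q(x)-q(y)\|}$, so it is exact precisely when $q$ is an isometry.

**Definition 2** (Slack)**.** The *slack* of a finite space with at least three points is the minimum of $d(x,y)+d(y,z)-d(x,z)$ over distinct $x,y,z$.

**Lemma 1** (Tight pairs)**.** *A pair of distinct states is tight if and only if $P_x$ and $P_y$ are mutually absolutely continuous and*

$$t_{xy}=\frac{D_{xy}}2+\frac1{D_{xy}}\ln\frac{dP_y}{dP_x}\tag{1}$$

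*is standard normal under $P_x$. In that case, with $p_x,p_y$ the densities for a common dominating measure,*

$$\int\sqrt{p_xp_y}=e^{-D_{xy}^2/8},\qquad \mathrm{KL}(P_x\|P_y)=D_{xy}^2/2.\tag{2}$$

*Proof:* If $t_{xy}$ is standard normal under $P_x$, it is $N(D_{xy},1)$ under $P_y$, and the Neyman-Pearson lemma gives tightness. Conversely, the trade-off function determines $\int(p_y-\gamma p_x)_+=\sup_\alpha\{1-T(\alpha)-\gamma\alpha\}$ for every $\gamma>0$. These numbers determine the singular mass of $P_y$ and the law of the likelihood ratio under $P_x$, so both are as for the Gaussian pair. The identities (2) are Gaussian integrals. ∎

## IV. The exactness threshold

In this section $\mathcal X$ has $n\ge3$ points and slack at least $s$. Put $R=\mu s/2$ and $\varepsilon=e^{-R^2/2}$. For distinct $x,y,z$,

$$D_{xy}+D_{yz}\ge D_{xz}+2R,\qquad |D_{xy}-D_{xz}|\le D_{yz}-2R,\qquad D_{xy}\ge2R.\tag{3}$$

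The first inequality is the definition of slack, and the other two follow from it. In Sections IV-A to IV-C we assume $n\varepsilon\le1/150$, which implies $\varepsilon\le1/450$ and $R>3$.

### A. Blocks and loads

A *block* is a measure space $(\Omega,\nu)$ with a positive measurable function $p_x$ for each state. We do not require $\int p_x\,d\nu=1$. Define $t_{xy}$ by (1), with $p_y/p_x$ as the likelihood ratio. The *load* of the block on $(x,y)$ is the function $L_{xy}$ for which the image of $p_x\nu$ under $t_{xy}$ is $L_{xy}(t)\varphi(t)\,dt$. Equivalently, $L_{xy}$ is the density of the image of $[p_x/\varphi(t_{xy})]\,\nu$.

Since $t_{yx}=D_{xy}-t_{xy}$ and $p_y/\varphi(t_{yx})=p_x/\varphi(t_{xy})$, loads are symmetric:

$$L_{yx}(D_{xy}-t)=L_{xy}(t).\tag{4}$$

Loads are linear in ν and add over disjoint unions of blocks. If a union has load one on every pair, each $p_x\nu$ is a probability measure, and by Lemma 1 these measures form an exact record.

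**Lemma 2** (Triangles bound loads)**.** *Let $p_x=e^{-(E+r_x^2)/2}$ and $p_y=e^{-(E+r_y^2)/2}$, where $E$ is a constant and $|r_x-r_y|\le D_{xy}\le r_x+r_y$. If the image of ν under $(r_x,r_y)$ has density at most $K$, then $L_{xy}\le\pi Ke^{-E/2}$.*

*Proof:* Let $(t,h)$, with $h\ge0$, be the point of the plane at distance $r_x$ from $(0,0)$ and $r_y$ from $(D_{xy},0)$. Then

$$t=\frac{D_{xy}}2+\frac{r_x^2-r_y^2}{2D_{xy}}=t_{xy},\qquad \frac{p_x}{\varphi(t)}=\sqrt{2\pi}\,e^{-(E+h^2)/2}.$$

The gradients of $r_x$ and $r_y$ with respect to $(t,h)$ are unit vectors, so their determinant is at most one in absolute value. Hence the image of ν under $(t,h)$ also has density at most $K$. Integrating over $h$ gives $L_{xy}\le K\sqrt{2\pi}\,e^{-E/2}\sqrt{\pi/2}$. ∎

### B. Bridges

A bridge supplies the values of $t_{xy}$ that are unlikely under both states. Put $H=R^2-1$ and $f(a)=\sqrt{a^2-H}$ for $a\ge R$. Since $f(R)=1$ and $f'\ge1$,

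$$1\le a-R+1\le f(a)\le a.\tag{5}$$

For distinct $x,y$, let $I_{xy}=\{t:|t|\ge R,\ |D_{xy}-t|\ge R\}$. The *bridge* $B_{xy}$ is the space $I_{xy}\times[0,1]^{\mathcal X\setminus\{x,y\}}$, with coordinates $(t,\xi)$ and reference measure $(2\pi)^{-1/2}dt\,d\xi$. On it define

$$r_x=f(|t|),\qquad r_y=f(|D_{xy}-t|),$$

$$m_z=\min\{D_{xz}+r_x,\ D_{yz}+r_y\},\qquad r_z=m_z-\xi_z\qquad(z\ne x,y),$$

and put $p_v=e^{-(H+r_v^2)/2}$ for every state $v$. The substitution $t\mapsto D_{xy}-t$ identifies $B_{xy}$ with $B_{yx}$, so there is one bridge for each unordered pair. We have $p_x=e^{-t^2/2}$ and $t_{xy}=t$, so the load on $(x,y)$ is the indicator of $I_{xy}$.

**Lemma 3** (Load of a bridge)**.** *Under the reference measure, the load of $B_{xy}$ is (i) at most $\sqrt{2\pi e}\,\varepsilon$ on a pair that shares one state with $\{x,y\}$, and (ii) at most $2e\sqrt{2\pi}\,\varepsilon^2$ on a pair that shares none.*

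*Proof:* By (5),

$$r_x,r_y\ge1,\qquad r_x+r_y\ge D_{xy}-2R+2,\qquad |r_x-r_y|\le D_{xy}+R-1.\tag{6}$$

The map $t\mapsto r_x$ is at most two-to-one and has derivative at least one in absolute value. The image of $dt$ under it therefore has density at most two. The same holds for $r_y$.

(i) By symmetry, consider a pair $(x,z)$ with $z\ne y$. By construction $r_z-r_x\le D_{xz}$. By (6) and (3),

$$r_x+r_z\ge\min\{D_{xz}+2,\ D_{yz}+D_{xy}-2R+2\}-1\ge D_{xz},$$

$$r_x-r_z\le\max\{-D_{xz},\ D_{xy}-D_{yz}+R-1\}+1\le D_{xz}.$$

Given $t$, the variable $r_z$ is uniform on an interval of length one. So the image of the reference measure under $(r_x,r_z)$ has density at most $2/\sqrt{2\pi}$. Apply Lemma 2 with $E=H$, noting that $e^{-H/2}=\sqrt e\,\varepsilon$.

(ii) Let $z,v\notin\{x,y\}$ be distinct. By (3), $|m_z-m_v|\le D_{zv}-2R$. We claim also that

$$m_z+m_v\ge D_{zv}+2R.$$

If both minima are attained at the same endpoint, this follows from (3). Otherwise, say they are attained at $x$ and $y$ respectively. Then (6) and two uses of (3) give

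$$m_z+m_v\ge D_{zx}+D_{xy}+D_{yv}-2R\ge D_{zv}+2R.$$

Since $r_z\ge2R$, we may put $\tilde r_z=f(r_z)$. Then $p_z=e^{-(2H+\tilde r_z^2)/2}$, and (5) gives $m_z-R\le\tilde r_z\le m_z$. With $\tilde r_v$ defined likewise, it follows that $|\tilde r_z-\tilde r_v|\le D_{zv}\le\tilde r_z+\tilde r_v$.

Given $t$, the pair $(r_z,r_v)$ is uniform on a unit square. The set of $t$ for which $m_z$ lies in a given unit interval has length at most four, because $r_x$ or $r_y$ must then lie in a given unit interval. So the image measure of $(r_z,r_v)$ has density at most $4/\sqrt{2\pi}$. Because $f'\ge1$, the same bound holds for $(\tilde r_z,\tilde r_v)$. Apply Lemma 2 with $E=2H$. ∎

### C. Cores

A core carries most of the mass of one state and serves all pairs that contain it. The *core* $C_x$ is the cube $(-R,R)^{\mathcal X\setminus\{x\}}$, with coordinates $u_y$ and functions

$$p_x=1,\qquad p_y=\exp\big(D_{xy}u_y-D_{xy}^2/2\big).$$

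On it $t_{xy}=u_y$. Its load on a pair $(y,z)$ that does not contain $x$ depends only on the marginal of $(u_y,u_z)$.

**Lemma 4** (Load of a core)**.** *Let $x,y,z$ be distinct. If the marginal of $(u_y,u_z)$ on $C_x$ is $\varphi(u)\varphi(v)\,du\,dv$ on $(-R,R)^2$, the load on $(y,z)$ is at most $\sqrt2\,\varepsilon$.*

*Proof:* Write $a=D_{xy}$, $b=D_{xz}$ and $c=D_{yz}$. Define $r_y,r_z\ge0$ by

$$r_y^2=(a-u)^2+v^2-R^2,\qquad r_z^2=(b-v)^2+u^2-R^2.$$

Then $p_y\varphi(u)\varphi(v)=(2\pi)^{-1}e^{-(R^2+r_y^2)/2}$, and likewise for $z$.

Put $A=a-u\ge R$ and $k=R-|v|\in[0,R]$. We have $r_y^2=A^2-2Rk+k^2$, which lies between $(A-k)^2$ and $A^2$. With the same bound for $r_z$,

$$a-u-R+|v|\le r_y\le a-u,\qquad b-v-R+|u|\le r_z\le b-v.$$

By (3), it follows that $r_y+r_z\ge a+b-2R\ge c$ and $|r_y-r_z|\le|a-b|+2R\le c$. As in Lemma 2, $t=t_{yz}$ is therefore the abscissa of a point of the plane, and $h^2=r_y^2-t^2\ge0$.

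The load is the density of the image of $(2\pi)^{-1/2}\varepsilon\,e^{-h^2/2}\,du\,dv$ under $t$. The function $t$ is affine in $(u,v)$, and its gradient has length $\sqrt{a^2+b^2}/c\ge1/\sqrt2$.

Parametrize a level segment of $t$ in the square by arc length σ. On the segment, $h^2$ is a nonnegative quadratic in σ with leading coefficient one. Hence $h^2\ge(\sigma-\sigma_1)^2$, where $\sigma_1$ is its minimizer on the closed segment. The integral of $e^{-h^2/2}$ along the segment is thus at most $\sqrt{2\pi}$, and the load is at most $\sqrt2\,\varepsilon$. ∎

Call $C_x$, $C_y$ and $B_{xy}$ *native* to the pair $(x,y)$, and all other blocks *foreign*. The foreign blocks are fewer than $n$ cores, fewer than $2n$ bridges that share a state with the pair, and fewer than $n^2/2$ other bridges. The bounds of Lemmas 3 and 4 for them add up to at most

$$n\varepsilon\big(\sqrt2+2\sqrt{2\pi e}+e\sqrt{2\pi}\,n\varepsilon\big)\le10\,n\varepsilon\le\tfrac1{15}.\tag{7}$$

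### D. Threshold

**Theorem 1** (Threshold)**.** *Let $n\ge3$ and $\mu,s>0$.*

*(i) If $n\le e^{\mu^2s^2/8}/150$, every $n$-point metric space with slack at least $s$ has an exact record of visibility μ.*

*(ii) If $n\ge8e^{\mu^2s^2/8}+1$, some $n$-point metric space with slack $s$ has no exact record of visibility μ.*

*Proof:* (i) The hypothesis says that $n\varepsilon\le1/150$. We weight the blocks so that every load becomes one.

*Weights.* Let $\mathcal W$ be the set of families $(w,M)$ with the following entries:

- a number $M_x\in[3/4,1]$ for each state;
- a function $w_{xy}\in L^\infty(\mathbb R)$ with values in $[3/4,1]$ for each ordered pair, such that $w_{yx}(D_{xy}-t)=w_{xy}(t)$.

This set is convex, and it is complete in the supremum distance. Put $a_{xy}=\int_{-R}^Rw_{xy}\varphi$. Since $\int_{|t|\ge R}\varphi\le\varepsilon\le1/450$, we have $0.74\le a_{xy}\le1$.

Multiply the reference measure of $B_{xy}$ by $w_{xy}(t)$, and give $C_x$ the measure

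$$M_x\prod_{y\ne x}\frac{w_{xy}(u_y)\,\varphi(u_y)\,du_y}{a_{xy}}.$$

By (4), the native blocks of $(x,y)$ together have load

$$N_{xy}(t)=w_{xy}(t)\cdot\begin{cases}M_x/a_{xy},&|t|<R,\\ M_y/a_{yx},&|D_{xy}-t|<R,\\ 1,&t\in I_{xy}.\end{cases}\tag{8}$$

The three sets partition the line because $D_{xy}\ge2R$.

Let $F_{xy}$ be the total load of the foreign blocks. Let $Q_x$ be the integral of $p_x$ over all blocks other than $C_x$. For any $y\ne x$,

$$Q_x=\int F_{xy}\,\varphi+\int_{|t|\ge R}N_{xy}\,\varphi.\tag{9}$$

*Contraction.* In $F_{xy}$, a bridge enters with its weight $w$ relative to the measure in Lemma 3. A core $C_z$ enters with the weight $M_zw_{zx}w_{zy}/(a_{zx}a_{zy})$ relative to the measure in Lemma 4.

Each of these weights, and also $N_{xy}(t)$, is a ratio with at most five factors, at most two of them in the denominator. Every factor lies in $[0.74,1]$ and is a 1-Lipschitz affine function on $\mathcal W$. Each weight is therefore at most $0.74^{-2}<2$, and its Lipschitz constant is at most $5\cdot0.74^{-3}<13$.

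Loads are linear in the weights. By (7) and (9), $F_{xy}$ and $Q_x$ therefore lie between zero and $2(\frac1{15}+\frac1{450})<\frac14$. Their Lipschitz constants are at most $13(\frac1{15}+\frac1{450})<0.9$. The functions $F_{xy}$ have the symmetry (4). Hence

$$(w,M)\mapsto(1-F,\ 1-Q)$$

is a contraction of $\mathcal W$. Take its fixed point.

*Normalization.* At the fixed point the total load on $(x,y)$ is $1-w_{xy}+N_{xy}$. The total integral of $p_x$ is $M_x+Q_x=1$. It follows that $\int(N_{xy}-w_{xy})\varphi=0$. With $e_{xy}=M_x-a_{xy}$, equation (8) turns this into

$$e_{xy}+\theta_{xy}\,e_{yx}=0,\qquad \theta_{xy}=\frac1{a_{yx}}\int_{-R}^Rw_{yx}(u)\,\varphi(D_{xy}-u)\,du.$$

For $|u|<R$ we have $D_{xy}-u>|u|$, so $0<\theta_{xy}<1$. The same equation for $(y,x)$ gives $e_{xy}=\theta_{xy}\theta_{yx}e_{xy}$, whence $e_{xy}=0$. Thus $N_{xy}=w_{xy}$ for all pairs, every total load is one, and the record is exact.

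(ii) Put $S=\mu s$, $D=\sqrt{S^2+8\ln2}$ and $D'=2D-S$. Split the states into two groups, each of size at least $k=\lfloor n/2\rfloor\ge4e^{S^2/8}$. Let $D_{xy}=D$ across the groups and $D_{xy}=D'$ within them. The triangle inequalities for $D_{xy}$ have slack $S$ or $D'>S$, so $d$ is a metric with slack $s$.

Suppose that an exact record exists. Choose sets $U$ and $V$ of $k$ states from the two groups. By (2),

$$0\le\frac1{2k}\int\Big(\sum_{x\in U}\sqrt{p_x}-\sum_{y\in V}\sqrt{p_y}\Big)^2=1+(k-1)e^{-D'^2/8}-k\,e^{-D^2/8}.$$

Here $e^{-D^2/8}=\frac12e^{-S^2/8}$. Since $D'^2\ge2D^2-S^2$, we also have $e^{-D'^2/8}\le\frac14e^{-S^2/8}$. The right side is then less than $1-\frac k4e^{-S^2/8}\le0$, a contradiction. ∎

The least value of $\mu s$ beyond which all $n$-point spaces are exact thus has its square between $8\ln\frac{n-1}8$ and $8\ln(150n)$, for $n\ge10$. It equals $\sqrt{8\ln n}+O(1/\sqrt{\ln n})$. Every finite space with positive slack is exact at all sufficiently large visibilities. The threshold is a worst-case one, since Euclidean spaces are exact at every visibility.

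**Corollary 1** (Additive constant)**.** *Let $c\ge\sqrt{8\ln(150n)}$, with $n\ge3$. For every metric $\delta$ on $n$ points, some mechanism has $T(P_x,P_y)=G_{\delta(x,y)+c}$ for all $x\ne y$. If $n\ge10$ and $0<c\le\sqrt{8\ln((n-1)/8)}$, this fails for some metric.*

*Proof:* The metric $\delta+c$ has slack at least $c$, so Theorem 1(i) applies with $\mu=1$. For the second claim, use the example of Theorem 1(ii) with $S=c$. Subtracting $c$ leaves the distances $D-S$ across the groups and $2(D-S)$ within them, which form a metric. ∎

The constant that makes a metric Euclidean [14] scales with the metric. The constant in Corollary 1 depends only on the number of points.

## V. Rigidity

### A. Small slack and low visibility

The counterexample in Theorem 1 is nearly equilateral when $\mu s$ is large, so its distances are close to its slack. Asymptotically the same threshold arises when the distances are arbitrarily large.

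**Proposition 1** (Long legs)**.** *Let $n\ge4$ and $0<S<2\Phi^{-1}(1-\frac1{n-1})$. Let the space have a center $o$ and $n-1$ leaves, with $D_{oi}=L$ and $D_{ij}=2L-S$. For all large $L$, its slack is $S/\mu$ and it has no exact record of visibility μ.*

*Proof:* The slack is $S/\mu$ once $L\ge S$. Choose $c>S/2$ with $(n-1)\Phi(-c)>1$. In an exact record, each event $A_i=\{t_{oi}>c\}$ has probability $\Phi(-c)$ under $P_o$. On $A_i\cap A_j$ we have $\sqrt{p_ip_j}\ge p_oe^{Lc-L^2/2}$. By (2),

$$P_o(A_i\cap A_j)\le e^{L^2/2-Lc-(2L-S)^2/8}\le e^{-L(c-S/2)}.$$

For large $L$, Bonferroni's inequality gives $P_o(\bigcup_iA_i)>1$, which is impossible. ∎

**Proposition 2** (Low visibility)**.** *A metric space has exact records at arbitrarily small visibilities if and only if it embeds isometrically in a Hilbert space.*

*Proof:* Gaussian noise gives sufficiency. For necessity, let $(c_x)$ be finitely supported with sum zero. By (2), $\sum c_xc_ye^{-\mu^2d(x,y)^2/8}\ge0$ at each visibility with an exact record. Dividing by $\mu^2$ and letting $\mu\to0$ gives $\sum c_xc_yd(x,y)^2\le0$. This is Schoenberg's criterion for an isometric embedding in a Hilbert space [11]. ∎

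### B. States between a tight pair

A state $z$ lies *between* $x$ and $y$ if $d(x,z)+d(z,y)=d(x,y)$.

**Lemma 5** (Interpolation)**.** *Let a mechanism have visibility at most μ, and let $(x,y)$ be a tight pair of distinct states. Let $z$ lie between them, with $d(x,z)=\lambda\,d(x,y)$ and $0<\lambda<1$. Then $(x,z)$ and $(z,y)$ are tight, and almost everywhere*

$$\ln p_z=(1-\lambda)\ln p_x+\lambda\ln p_y+\tfrac12\lambda(1-\lambda)D_{xy}^2.\tag{10}$$

*If a state $v$ forms a tight pair with each of $x,y,z$, then*

$$d(v,z)^2=(1-\lambda)\,d(v,x)^2+\lambda\,d(v,y)^2-\lambda(1-\lambda)\,d(x,y)^2.\tag{11}$$

*Proof:* Write $D=D_{xy}$ and $t=t_{xy}$. Finite visibility makes the laws mutually absolutely continuous. By the definition of visibility, $v\mapsto\Phi^{-1}(P_v(A))$ is μ-Lipschitz for every event $A$ that is neither null nor of full measure.

For $A=\{t>c\}$, this function equals $-c$ at $x$ and $D-c$ at $y$. It must therefore equal $\lambda D-c$ at $z$. Hence the tests $\{t>c\}$ attain the ceilings $G_{\lambda D}$ for $(x,z)$ and $G_{(1-\lambda)D}$ for $(z,y)$, and both pairs are tight.

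The slope of $G_{\lambda D}$ at $\Phi(-c)$ is $-\gamma_c$, where $\gamma_c=e^{\lambda Dc-\lambda^2D^2/2}$. So $\{t>c\}$ maximizes $P_z(A)-\gamma_cP_x(A)$ over all events. Consequently $p_z/p_x\ge\gamma_c$ almost everywhere on this event, and $p_z/p_x\le\gamma_c$ almost everywhere off it. Letting $c$ range over the rationals gives $p_z/p_x=e^{\lambda Dt-\lambda^2D^2/2}$, which is (10).

Finally, subtract both sides of (10) from $\ln p_v$, integrate against $P_v$ and use (2). This gives (11). ∎

Identity (11) is Stewart's theorem of plane geometry. An exact record forces it at every visibility.

**Corollary 2** (Histograms)**.** *Let $\mathcal X$ be $\{0,1\}^k$, $\mathbb N^k$ or $\mathbb Z^k$ with the $\ell_1$ distance, and let a mechanism on $\mathcal X$ have visibility at most μ. If three states are pairwise tight, one of them lies between the other two.*

*Proof:* Let the states be $x,y,v$, and let $z$ be their coordinatewise median, which lies between each two of them. If $z$ is one of the three, we are done. Otherwise its distances $a,b,c$ to $x,y,v$ are positive, and $(v,z)$ is tight by Lemma 5. With $\lambda=a/(a+b)$, identity (11) reads $c^2=c^2+4abc/(a+b)$, which is false. ∎

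A space is *geodesic* if any two states are joined by an isometric copy of an interval.

**Theorem 2** (Geodesic spaces)**.** *A geodesic space has an exact record of visibility μ if and only if it is isometric to a convex subset of a Hilbert space. Every exact record then has the same joint laws of likelihood ratios as the Gaussian mechanism on that subset. The two are thus equivalent experiments on every finite set of states.*

*Proof:* Gaussian noise gives sufficiency. Suppose that a record is exact. Fix a state $o$ and put

$$V_x=\ln\frac{dP_x}{dP_o}+\frac{D_{ox}^2}2.$$

By Lemma 1, $V_x$ is centered normal under $P_o$, with variance $D_{ox}^2$.

For distinct $x,y$ and $\lambda\in(0,1)$, a geodesic supplies a state $z$ as in Lemma 5. By (10), $V_z-(1-\lambda)V_x-\lambda V_y$ is constant. Its mean is zero, so it vanishes. The set $\{V_x\}$ is therefore convex in $L^2(P_o)$.

It follows that $\sum_i\theta_iV_{x_i}$ is centered normal whenever all $\theta_i\ge0$. For such θ,

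$$\mathbb E_{P_o}\exp\Big(\sum_i\theta_iV_{x_i}\Big)=\exp\Big(\tfrac12\Big\|\sum_i\theta_iV_{x_i}\Big\|^2\Big).$$

The left side is finite for every real θ by Hölder's inequality, so both sides are analytic in θ. The identity thus holds for all θ, and the $V_x$ are jointly normal.

The likelihood ratios $\exp(V_x-\frac12\|V_x\|^2)$ are now those of the Gaussian mechanism with $q(x)=V_x/\mu$. In particular $\mathrm{KL}(P_x\|P_y)=\frac12\|V_x-V_y\|^2$. By (2), $q$ is an isometry onto a convex set. ∎

Compared with [1, Prop. 4], Theorem 2 drops additivity, symmetry and log-concavity, and it allows any geodesic space. It asks for equality at every budget, where that proposition needs only one.

## VI. Implications

An exact record attains the detection ceiling of [1] for every baseline, attack and false-alarm budget at once. Consider four states on a cycle, with sides 15 and diagonals 22. This space is not Euclidean, because the squared diagonals sum to 968 and the squared sides to 900. Its slack is 8, so Theorem 1 gives an exact record at every $\mu\ge0.9$. With diagonals 30 the slack is zero, identity (11) fails, and there is no exact record at any visibility.

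Gaussian noise can fall far short where an exact record exists. Take a bounded-degree expander on $n$ vertices and add one to every distance, so that the slack is at least one. Every embedding of this space in a Hilbert space has distortion $\Omega(\log n)$ [15]. A Gaussian mechanism of visibility μ therefore gives some pair a shift of only $O(\mu\,d(x,y)/\log n)$. For $\mu^2\ge8\ln(150n)$, the record of Theorem 1 gives every pair its full shift.

Theorem 1 requires well-separated states, but it permits strong privacy for each unit. Let an integer-valued metric satisfy its hypothesis, and join each pair $x,y$ by a separate path of $d(x,y)$ edges. Define the laws along each path by (10). Adjacent vertices then have trade-off function $G_\mu$, so the mechanism is μ-GDP on the resulting graph by group privacy [2]. The group-privacy bound is attained between all the original states, and μ can be arbitrarily small if the slack is large. Corollary 2 shows that, for non-collinear states, this graph cannot be replaced by a space of histograms.

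## VII. Conclusion

Gaussian trade-off functions for all pairs do not force Gaussian noise or Euclidean geometry. With slack $s$, every metric on up to a constant times $e^{\mu^2s^2/8}$ states is realized exactly, and that number is optimal up to the constant. States that lie between others restore Euclidean constraints, and on geodesic spaces only the Gaussian mechanism remains. We have not classified the finite spaces that contain collinear triples. We also do not know whether non-Euclidean exact records exist when μ times the diameter is arbitrarily small.

## References

[1] A. Mohammadi Ruzbahani, "Quantifying the cybersecurity-privacy trade-off," Research Square preprint, Nov. 2026, doi: 10.21203/rs.3.rs-11733801/v1.

[2] J. Dong, A. Roth, and W. J. Su, "Gaussian differential privacy," *Journal of the Royal Statistical Society Series B*, vol. 84, no. 1, pp. 3–37, 2022.

[3] J. Awan and J. Dong, "Log-concave and multivariate canonical noise distributions for differential privacy," in *Advances in Neural Information Processing Systems*, vol. 35, 2022.

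[4] K. Chatzikokolakis, M. E. Andrés, N. E. Bordenabe, and C. Palamidessi, "Broadening the scope of differential privacy using metrics," in *Privacy Enhancing Technologies (PETS)*, 2013, pp. 82–102.

[5] Y. Jiang, X. Chang, Y. Liu, L. Ding, L. Kong, and B. Jiang, "Gaussian differential privacy on Riemannian manifolds," in *Advances in Neural Information Processing Systems*, vol. 36, 2023.

[6] Y. Jiang, X. Chang, and Q. Hu, "Differentially private inference framework for Riemannian manifold data," arXiv:2605.14762, 2026.

[7] L. Le Cam, *Asymptotic Methods in Statistical Decision Theory*. New York, NY, USA: Springer, 1986.

[8] E. Torgersen, *Comparison of Statistical Experiments*. Cambridge, U.K.: Cambridge University Press, 1991.

[9] A. Pandey, A. Maleki, and S. Kulkarni, "Infinitely divisible privacy and beyond I: Resolution of the $s^2=2k$ conjecture," arXiv:2512.00734, 2025.

[10] B. G. Manjunath and K. R. Parthasarathy, "A note on Gaussian distributions in $\mathbb R^n$," *Proceedings of the Indian Academy of Sciences, Mathematical Sciences*, vol. 122, 2012.

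[11] I. J. Schoenberg, "Metric spaces and positive definite functions," *Transactions of the American Mathematical Society*, vol. 44, pp. 522–536, 1938.

[12] M. Katětov, "On universal metric spaces," in *General Topology and Its Relations to Modern Analysis and Algebra VI*. Berlin, Germany: Heldermann, 1988, pp. 323–330.

[13] E. J. McShane, "Extension of range of functions," *Bulletin of the American Mathematical Society*, vol. 40, pp. 837–842, 1934.

[14] F. Cailliez, "The analytical solution of the additive constant problem," *Psychometrika*, vol. 48, pp. 305–308, 1983.

[15] N. Linial, E. London, and Y. Rabinovich, "The geometry of graphs and some of its algorithmic applications," *Combinatorica*, vol. 15, pp. 215–245, 1995.
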